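# BACKWARD STABLE STOCHASTIC DECOMPOSITION: AN ALGORITHM AND A STOPPING RULE FOR LIPSCHITZ CONVEX PROGRAMS, INSTANCE OPTIMAL TO A FACTOR Õ(d)

Claude

*Autonomous unpublished manuscript*

We present a decomposition algorithm for stochastic programs whose scenario costs are convex, with a known Lipschitz bound, on a compact convex set in $\mathbb R^d$. Each observation is used in two subproblems and then discarded. After $N$ observations the incumbent solves, with high probability, a problem whose distribution (in chi-square) and cost vector (relative to the Lipschitz bound) have moved by only $\tilde O(d/N)$. The tolerance of this solution enters the bound through its logarithm. No smoothness, growth or nondegeneracy is assumed. Consequently, on every instance, the error is at most a constant times the two-point local minimax risk for $N/\tilde O(d)$ observations, plus a tolerance term. We also give a stopping rule that certifies $\varepsilon$-optimality under every distribution. On every instance, its expected number of subproblems is at most $\tilde O(d)$ times the expected number of observations that any such rule must draw. Both comparisons are made within the class of Lipschitz convex scenario costs, and the factor $d$ cannot be removed.

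*Key words.* Stochastic programming, decomposition, stopping rules, local minimax complexity.

## 1. Introduction

Consider the two-stage linear program with recourse

$$
(P)\qquad \min_{x\in X} f(x)=E[F(x,\omega)],\qquad F(x,\omega)=cx+\min\{gy : Wy=\omega-Tx,\ y\ge0\}.
$$

We assume that $X\subset\mathbb R^d$ is compact and convex, and that the dual region of the second stage is nonempty and bounded. We use only that the scenario costs are convex and Lipschitz, and that solving a subproblem produces a supporting cut. The results therefore hold for all convex programs with these properties.

Higle and Sen [1991] introduced stochastic decomposition (SD) to combine the merits of two kinds of method. The L-shaped method (Van Slyke and Wets [1969]) provides bounds and needs no step lengths, but solves every scenario at every trial point. Stochastic quasi-gradient methods (Ermoliev [1983]) are cheap per observation, but depend on step lengths and are hard to stop. SD solves two subproblems per observation, one at a candidate and one at an incumbent, and a subsequence of its incumbents accumulates at optimal solutions. This leaves two questions. How much accuracy must be lost by spending so little on each observation? Can such a method tell when it is finished?

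The known answers to the first question concern particular classes of problems. Robust stochastic approximation has the worst-case rate $N^{-1/2}$ (Nemirovski et al. [2009]). Faster rates hold for regularized SD on quadratic programs (Liu and Sen [2020]), and adaptively under a Bernstein condition (Koolen et al. [2016]). Optimality on individual instances is known asymptotically under second-order conditions (Duchi and Ruan [2021]), and in finite samples for smooth, strongly convex problems (Jiang and Pananjady [2026]). For general convex functions, Zhu et al. [2016] use a two-point benchmark, following Cai and Low [2015], and nearly attain it in dimension one with a noisy gradient oracle. One can also solve a sample average problem accurately, but the classical cutting plane bound is of order $d$ times a logarithm passes through the sample (Nemirovski and Yudin [1983]).

For the second question, the procedures of Mak et al. [1999], Bayraksan and Morton [2011], and Pasupathy and Song [2021] solve sample average problems and have asymptotic coverage. The finite-sample bounds of Lan et al. [2012] and Guigues et al. [2017] have width of order $N^{-1/2}$, even on easy instances. Aolaritei et al. [2026] obtain width of order $1/N$, given a modulus of strong convexity.

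We answer both questions for every instance, up to a factor $d$ and logarithms, with two subproblems per observation. The notation $\tilde O$ hides logarithms of the dimension, sample size, tolerances and failure probability.

1. *Backward stability* (Theorem 4). With high probability, the incumbent is $\eta$-optimal for a problem whose data are perturbed by $\tilde O(d/N)$.
2. *Instance optimality* (Theorem 6). Up to a constant and a tolerance term, the incumbent is as accurate as the best procedure with $N/\tilde O(d)$ observations that faces the hardest single alternative to the true distribution. This holds for the optimality gap and for the distance to the solution set, simultaneously in all seminorms dominated by the given norm.
3. *Termination* (Theorems 7 and 11). A quantity $N_\varepsilon(P)$ governs the cost of certifying $\varepsilon$-optimality at confidence $1-\delta$. Every valid rule draws $\Omega(N_\varepsilon\log(1/\delta))$ observations on average, whatever it computes. Ours solves $\tilde O(d)\,N_\varepsilon\log(1/\delta)$ subproblems on average.

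The competing procedures must perform well over Lipschitz convex scenario costs, and not only for one fixed recourse matrix.

From SD we retain the two subproblems, the incumbent, and the box around it that Higle and Sen used in their experiments. We replace their master problem, so our results do not concern SD as published. Several tools are borrowed. The new master is a form of the follow-the-approximate-leader method of Hazan et al. [2007]. The duality between variance penalties and chi-square reweighting is familiar from Duchi and Namkoong [2019]. Our halving scheme is related to recursive regularization (Allen-Zhu [2018], Foster et al. [2019]), which controls the Euclidean norm of a gradient. Random linear tilts are used for a different purpose by Areces et al. [2026]. The main new steps are the transfer of a reweighting from one incumbent to the next (Lemma 3) and the randomized lower bound of §4.2.

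The basic method is described in §2 and the algorithm in §3. Termination is treated in §4, and the necessity of the factor $d$ in §5.

## 2. The fundamental idea

Let $z$ be an incumbent, and measure the cost of $u$ in each scenario by $F(u,\omega)-F(z,\omega)$. Before averaging, pass this difference through

$$
\varphi(y)=y+\frac{y^2}{2s}=\max_{q\in\mathbb R}\Big\{qy-\frac s2(q-1)^2\Big\},\qquad s>0. \tag{1}
$$

This has two effects. By the first expression, the objective is penalized wherever it is noisy, so it can be minimized at the rate $d/n$ up to a logarithm. By the second, its minimizer is exactly optimal for a reweighting of the scenarios. We will halve $s$ repeatedly while keeping this reweighting small.

### 2.1. Notation and assumptions

We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and make the following assumptions.

**A1.** $X\subset\mathbb R^d$ is compact and convex, with diameter $B>0$.

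**A2.** For $x\in X$, a subproblem returns an affine function $\ell_{x,\omega}$ with $\ell_{x,\omega}\le F(\cdot,\omega)$ on $X$ and $\ell_{x,\omega}(x)=F(x,\omega)$. Its slope has dual norm at most one.

**A3.** Observations are independent with distribution $P$. Costs and cuts are measurable, and $E|F(x,\omega)|<\infty$.

By A2, each $F(\cdot,\omega)$ is convex and 1-Lipschitz. The constant one is a normalization: if the slopes are bounded by $L$, multiply the norm by $L$. In $(P)$ the cut is $cu+\pi(\omega-Tu)$ for an optimal dual vertex $\pi$, and $L=\max_\pi\|c-\pi T\|_*$.

We use the following notation.

- $e(x)=f(x)-\min_X f$ is the optimality gap, and $e_Q$ is the gap under a distribution $Q$.
- $U(z,r)=\{u\in X:\|u-z\|\le r\}$.
- $D_u=F(u,\omega)-F(z,\omega)$, where $z$ is the current incumbent.
- $E_t$ is expectation given everything that precedes the $t$th observation.
- $\mathcal P$ is the class of all distributions of scenarios satisfying A2 and A3. A scenario is identified with its cost function and its cuts.
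- $[H]$ is the point mass at the scenario with cost function $H$.
- $I(P,Q)=E_P\log(dP/dQ)$ is the Kullback–Leibler divergence.

If $q\ge1/2$ is a probability density with respect to $P$, then

$$
-E\log q\le E(q-1)^2, \tag{2}
$$

because $-\log(1+a)\le -a+a^2$ for $a\ge-1/2$. Master problems are solved exactly, with ties broken measurably.

### 2.2. The basic method

The inputs are a nonempty compact convex set $U$, a scale $s$, an affine function $G$, and an integer $n$.

**Step 0.** Initialize. $S_0\leftarrow0$, $t\leftarrow1$.

**Step 1.** Solve the master problem: $x_t\in\operatorname{argmin}_U(S_{t-1}+G)$.

**Step 2.** Draw an observation and use it to form an affine function $a_t$ with $|a_t|\le s$ on $U$.

**Step 3.** $S_t\leftarrow S_{t-1}+G+\varphi(a_t)$. If $t<n$, increase $t$ and return to Step 1.

The *incumbent form* of the method uses

$$
U=U(z,r),\quad s\ge4r,\quad G=0,\quad a_t=\ell_{x_t,\omega_t}-F(z,\omega_t).
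$$

It solves one subproblem at $x_t$ and one at $z$, and $|a_t|\le3r$ on $U$.

Each $S_t$ is a convex quadratic, so it can be stored in $O(d^2)$ numbers. For polyhedral $X$ and a multiple of the maximum norm, the master is a quadratic program in $d$ variables.

### 2.3. Finite-time behavior

The first lemma holds for every sequence $a_t$. Its proof adapts that of Hazan et al. [2007].

**LEMMA 1.** *Let $x^\circ$ minimize $S_n$ over $U$, and put $\theta_t=1+a_t(x^\circ)/s\in[0,2]$. For every $u\in U$, both $S_n(u)$ and $nG(u)+\sum_t\theta_ta_t(u)$ are at least*

$$
\sum_{t=1}^n\big[G(x_t)+\varphi(a_t(x_t))\big]-8sd\log(n+1).
$$

PROOF. Work in the span of $U-U$. By John's theorem, there are coordinates in which $U-U$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt d$. The gradient $w_t$ of $a_t$ then has length at most $2s$. Put

$$
H_t=(2s^2/n)I+\sum_{j\le t}w_jw_j^\top .
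$$

Let $u\in U$ and $v=u-x_t$. Optimality of $x_t$ and Taylor expansion give

$$
S_t(u)\ge S_{t-1}(x_t)+G(x_t)+\varphi(a_t(x_t))+\varphi'(a_t(x_t))\,w_t^\top v+\frac{v^\top H_tv}{2s}-\frac{sd}{n}.
$$

Since $0\le\varphi'\le2$ on $[-s,s]$, the two terms containing $v$ sum to at least $-2s\,w_t^\top H_t^{-1}w_t$. Moreover,

$$
w_t^\top H_t^{-1}w_t=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}}.
$$

Minimize over $u$, bound $S_{t-1}(x_t)$ below by $\min_US_{t-1}$, and sum over $t$. The total loss is at most $2sd\log(1+2n^2)+sd\le8sd\log(n+1)$. This proves the claim for $S_n$.

The tangent of $S_n$ at $x^\circ$ is at least $\min_US_n$ on $U$. It equals $nG+\sum_t[\theta_ta_t-a_t(x^\circ)^2/(2s)]$, which proves the second claim. ∎

All of our concentration estimates come from the following standard inequality.

**LEMMA 2.** *Let $Y_1,\dots,Y_n$ be adapted, with $|Y_t|\le b$. With probability at least $1-e^{-\Lambda}$,*

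$$
\sum_t(Y_t-E_tY_t)\le\frac1b\sum_tE_tY_t^2+b\Lambda .
$$

PROOF. Since $e^y\le1+y+y^2$ for $|y|\le1$, the exponential of $\sum_t(Y_t/b-E_tY_t/b-E_tY_t^2/b^2)$ has expectation at most one. Apply Markov's inequality. ∎

## 3. Decomposition with a shrinking box

### 3.1. Further notation

We say that $x\in X$ has *backward error* $(\rho,\eta)$ if it is $\eta$-optimal for a problem

$$
\min_{u\in X}\ E[q(\omega)F(u,\omega)]+\zeta u,
$$

where

$$
Eq=1,\qquad \tfrac12\le q\le2,\qquad E(q-1)^2\le\rho,\qquad\|\zeta\|_*\le\rho .
$$

In $(P)$, this is the same program with scenario distribution $qP$ and first-stage cost $c+\zeta$.

For a positive bounded weight $q$, not necessarily normalized, and $\alpha\ge0$, define

$$
V(q,\alpha)=\tfrac12E(q-1)^2+\tfrac14\alpha,
$$
$$
\Delta(x;q,\alpha)=\max_{u\in X}\big\{Eq\,[F(x,\omega)-F(u,\omega)]-\alpha\|u-x\|\big\}.
$$

Thus $V$ measures the size of a perturbation, and $\Delta$ is the gap that remains after it.

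**Algorithm: Backward Stable Decomposition (BSD).**

**Step 0.** Initialize. Given $n\ge1$, $\eta\in(0,B]$ and $\delta\in(0,1)$, choose any $z_0\in X$ and set

$$
J=\lceil\log_2(2B/\eta)\rceil,\qquad\Lambda=d\log(n+1)+\log(J/\delta),\qquad\gamma=16\Lambda/n,\qquad j=1 .
$$

**Step 1.** Run the incumbent form of the basic method on $n$ new observations, with $z=z_{j-1}$, $s=s_j=2^{-j}B/\gamma$ and $r=s_j/4$.

**Step 2.** Let $z_j$ be the average of its $n$ iterates. If $j=J$, return $z_J$. Otherwise increase $j$ and return to Step 1.

### 3.2. Proof of backward stability

The next lemma shows that a stage can take over the perturbation that justified the previous incumbent, at a small additional cost.

**LEMMA 3.** *Consider a stage with incumbent $z$, scale $s$ and output $z^+$. There are $q^*$ with values in $[3/4,5/4]$ and $\alpha^*\ge0$, determined by $z$, $s$ and $P$, such that*

$$
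V(q^*,\alpha^*)\le V(q,\alpha)+\Delta(z;q,\alpha)/s\quad\text{for all }(q,\alpha). \tag{3}
$$

*With conditional probability at least $1-\delta/J$,*

$$
\Delta(z^+;q^*,\alpha^*)\le\gamma s. \tag{4}
$$

PROOF. Write $U=U(z,s/4)$. Let $u^*$ minimize $\Gamma(u)=E\varphi(D_u)$ over $U$, and put $D^*=D_{u^*}$ and $q^*=1+D^*/s$. For $u\in U$,

$$
\varphi(D_u)-\varphi(D^*)=q^*(D_u-D^*)+\frac{(D_u-D^*)^2}{2s}. \tag{5}
$$

The function $\varphi$ increases on $[-s,\infty)$, and $D_u$ is convex in $u$. Hence, for $0<\lambda\le1$,

$$
0\le\Gamma(u^*+\lambda(u-u^*))-\Gamma(u^*)\le\lambda Eq^*(D_u-D^*)+O(\lambda^2).
$$

It follows that $u^*$ minimizes $Eq^*D_u$ over $U$.

The constraint $\|u-z\|\le s/4$ is strictly satisfied at $z$, so it has a Lagrange multiplier $\alpha^*\ge0$. That is,

$$
Eq^*D_u+\alpha^*\|u-z\|\ge Eq^*D^*+\alpha^*s/4\qquad\text{for all }u\in X. \tag{6}
$$

Taking $u=z$ in (6) gives

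$$
\Gamma(u^*)=Eq^*D^*-\tfrac s2E(q^*-1)^2\le-sV(q^*,\alpha^*).
$$

For any other pair $(q,\alpha)$, (1) and the definition of $\Delta$ give

$$
\Gamma(u^*)\ge EqD^*-\tfrac s2E(q-1)^2\ge-\Delta(z;q,\alpha)-sV(q,\alpha).
$$

These two inequalities prove (3).

Now put $Y_t=\varphi(D_{x_t}(\omega_t))-\varphi(D^*(\omega_t))$. We have $a_t(x_t)=D_{x_t}(\omega_t)$ and $-s\le a_t(u^*)\le D^*(\omega_t)$. Lemma 1 therefore gives

$$
\sum_tY_t\le8sd\log(n+1).
$$

Also $|Y_t|\le\frac54|D_{x_t}-D^*|\le s$. Both terms on the right of (5) have nonnegative expectation, so $E_tY_t^2\le4sE_tY_t$. Apply Lemma 2 to $-Y_t$ with $b=8s$. With probability at least $1-\delta/J$,

$$
\tfrac12\sum_tE_tY_t\le\sum_tY_t+8s\log(J/\delta)\le8s\Lambda .
$$

By (5) and convexity, $Eq^*(D_{z^+}-D^*)\le\gamma s$.

Finally, $\|u-z^+\|\ge\|u-z\|-s/4$. Thus (6) implies $Eq^*D_u+\alpha^*\|u-z^+\|\ge Eq^*D^*$ for every $u\in X$, and (4) follows. ∎

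**THEOREM 4.** *Assume A1–A3. BSD uses $N=Jn$ observations and $2N$ subproblems. With probability at least $1-\delta$, its output has backward error $(\rho,\eta)$, where*

$$
\rho=\frac{192\,J^2\,\big(d\log(n+1)+\log(J/\delta)\big)}{N}.
$$

PROOF. Start with $(q_0,\alpha_0)=(1,0)$, for which $V=0$ and $\Delta(z_0;q_0,\alpha_0)\le B$. Let $(q_j,\alpha_j)$ be the pair given by Lemma 3 in stage $j$. With probability at least $1-\delta$, (4) holds in every stage, so that

$$
\Delta(z_j;q_j,\alpha_j)\le2^{-j}B .
$$

By (3), $V$ increases by at most $2^{1-j}B/s_j=2\gamma$ in stage $j$. Hence $V(q_J,\alpha_J)\le2J\gamma$.

Write $\alpha_J\|v\|=\max\{\zeta v:\|\zeta\|_*\le\alpha_J\}$. The minimax theorem gives a vector $\zeta$ in this ball such that $z_J$ is $2^{-J}B$-optimal for $Eq_JF(u,\omega)+\zeta u$.

Divide this objective by $Eq_J\in[3/4,5/4]$. The resulting density lies in $[3/5,5/3]$, and its variance is at most $\frac{32}9V$. The resulting linear term has dual norm at most $\frac{16}3V$. Both quantities are at most $12J\gamma=\rho$. The gap is at most $\frac43\,2^{-J}B\le\eta$. ∎

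**COROLLARY 5.** *If $x$ has backward error $(\rho,\eta)$, then for every optimal solution $x^*$,*

$$
e(x)\le\eta+\sqrt{\rho\operatorname{Var}[F(x,\omega)-F(x^*,\omega)]}+\rho\|x-x^*\| .
$$

PROOF. Compare $x$ with $x^*$ in the perturbed problem, and apply the Cauchy–Schwarz inequality to the term containing $q-1$. ∎

For example, suppose that each $x$ has an optimal $x^*$ such that $e(x)\ge\nu\|x-x^*\|^a$ and the variance above is at most $v^2\|x-x^*\|^2$. If $a>1$, the corollary gives

$$
e(z_J)\le\max\Big\{2\eta,\ \big[(2v\sqrt\rho+2\rho)^a/\nu\big]^{1/(a-1)}\Big\}.
$$

If $a=1$, it gives $e(z_J)\le2\eta$ as soon as $2(v\sqrt\rho+\rho)\le\nu$. The algorithm uses none of $a$, $\nu$, $v$.

### 3.3. Comparison with the best procedure for an instance

Let $\operatorname{loss}(x,Q)$ be either $e_Q(x)$, or the distance from $x$ to the solution set under $Q$ in a seminorm $|\cdot|\le\|\cdot\|$. The *two-point local minimax risk* is

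$$
\mathcal R_{n_0}(P)=\sup_{Q\in\mathcal P}\ \inf_{\tilde x}\ \max\{E_P\operatorname{loss}(\tilde x,P),\ E_Q\operatorname{loss}(\tilde x,Q)\}.
$$

The procedure $\tilde x$ sees $n_0$ entire scenarios and has unlimited computation. It also knows that the distribution is either $P$ or $Q$.

**THEOREM 6.** *Assume A1–A3. Suppose that $\rho\le1/12$ in Theorem 4, and put $n_0=\lfloor1/(12\rho)\rfloor$. With probability at least $1-\delta$, simultaneously for all of these losses,*

$$
\operatorname{loss}(z_J,P)\le6\,\mathcal R_{n_0}(P)+\eta/\rho .
$$

PROOF. We first recall Le Cam's argument. If $I(P,Q)\le6\rho$, then by Pinsker's inequality the two sample distributions are within $1/2$ in total variation. Hence

$$
\inf_{y\in X}\,[\operatorname{loss}(y,P)+\operatorname{loss}(y,Q)]\le4\mathcal R_{n_0}(P). \tag{7}
$$

Suppose that $z=z_J$ has backward error $(\rho,\eta)$, with density $q$. Then $EqD_y\ge-\eta-\rho\|y-z\|$ for all $y\in X$.

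For the gap, take

$$
Q=\big(q^2P+3\rho\,[\,\|\cdot-z\|\,]\big)/Z,\qquad Z=Eq^2+3\rho\in[1,1+4\rho].
$$

By (2), $I(P,Q)\le\log Z-2E\log q\le6\rho$. Since $q^2=2q-1+(q-1)^2$,

$$
Eq^2D_y\ge e(z)-e(y)-2\eta-3\rho\|y-z\| .
$$

The added scenario cancels the last term, so $Ze_Q(y)+e(y)\ge e(z)-2\eta$ for every $y$. By (7), $e(z)\le\frac{16}3\mathcal R_{n_0}(P)+2\eta$.

For a distance, take $Q=(qP+2\rho\,[\,\|\cdot-z\|\,])/(1+2\rho)$. Then $I(P,Q)\le3\rho$, and

$$
(1+2\rho)E_QD_y\ge-\eta+\rho\|y-z\| .
$$

Every solution under $Q$ is therefore within $\eta/\rho$ of $z$. By the triangle inequality, the left side of (7) is at least $\operatorname{loss}(z,P)-\eta/\rho$. ∎

## 4. Termination criteria

Theorem 6 compares the error of BSD with a benchmark, but does not reveal its size. We now construct a rule that does. Throughout this section, $0<\varepsilon<B/8$ and $0<\delta\le1/8$. A rule is *valid* if, under every distribution in $\mathcal P$, it stops with a point of gap greater than $\varepsilon$ with probability at most $\delta$. The number of observations it draws is denoted by $\tau$.

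### 4.1. The cost of a certificate

Say that $Q,Q'\in\mathcal P$ *conflict* if no point is $\varepsilon$-optimal for both. Define

$$
\frac1{N_\varepsilon(P)}=\inf\big\{\max\{I(P,Q),I(P,Q')\}:\ Q\text{ and }Q'\text{ conflict}\big\}.
$$

**THEOREM 7.** *For every $P\in\mathcal P$, we have $\frac12\le N_\varepsilon(P)\le8B^2/\varepsilon^2$. Every valid rule, even one that sees entire scenarios, satisfies*

$$
E_P\tau\ge\tfrac16N_\varepsilon(P)\log(1/\delta).
$$

PROOF. Choose $x,u\in X$ and $\|\xi\|_*=1$ with $\xi(x-u)=B$. Identify $\xi$ with a linear cost, and put $Q_\pm=\frac14P+\frac34[\pm\xi]$. Suppose that $y$ is $\varepsilon$-optimal for both. Compare $y$ with $u$ under $Q_+$ and with $x$ under $Q_-$, and add the inequalities. This gives $\frac34B\le\frac12B+2\varepsilon$, which is false. Thus the pair conflicts, and $I(P,Q_\pm)\le\log4<2$.

If $Q$ and $Q'$ conflict, a solution under $Q$ has gap greater than $\varepsilon$ under $Q'$. That gap is at most $2B$ times their total variation distance. Pinsker's inequality now gives the upper bound on $N_\varepsilon$.

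For the last claim, assume $E_P\tau<\infty$ and fix a conflicting pair. For one of its members, say $Q$, the event $\mathcal E$ of stopping with $e_Q>\varepsilon$ has $P(\mathcal E)\ge1/2$. Validity gives $Q(\mathcal E)\le\delta$. The sequential change-of-measure inequality (Kaufmann et al. [2016], Lemma 1) states that $E_P\tau\cdot I(P,Q)$ is at least the divergence between Bernoulli laws with means $P(\mathcal E)$ and $Q(\mathcal E)$. This divergence is at least $\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta$. ∎

The quantity $N_\varepsilon$ can be far below its worst case. If $I(P,Q)\le\rho$, then the expectations of $F(x,\omega)-F(x^*,\omega)$ under $P$ and $Q$ differ by at most $\sqrt{2\rho}\,\|x-x^*\|$. It follows that $N_\varepsilon\le1/(2\nu\varepsilon)$ when $e(x)\ge\nu\|x-x^*\|^2$ for a fixed optimal $x^*$. Likewise, $N_\varepsilon\le2/\nu^2$ for all $\varepsilon$ when $e(x)\ge\nu\|x-x^*\|$.

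The absence of nearby conflicts has the following consequence.

**LEMMA 8.** *Let $0<p\le1$ and $2pN_\varepsilon(P)<1$. For $x,u\in X$, put $K=e(x)+e(u)+4\varepsilon$ and $D=F(x,\omega)-F(u,\omega)$. Then*

$$
p\|x-u\|\le K,\qquad pED^2\le5K^2 .
$$

PROOF. Let $\|\xi\|_*\le1$, and let $a(\omega)$ satisfy $|a|\le1/2$, $Ea=0$ and $Ea^2\le p$. Put

$$
Q_\pm=\big((1\pm a)P+p[\pm\xi]\big)/(1+p).
$$

By (2), $I(P,Q_\pm)\le2p$, so some $y$ is $\varepsilon$-optimal for both. Compare $y$ with $u$ under $Q_+$ and with $x$ under $Q_-$. Adding the inequalities and using $f(y)\ge\min_Xf$ gives

$$
E[aD]+p\,\xi(x-u)\le K .
$$

The choice $a=0$ proves the first claim.

If $v=\operatorname{Var}D>0$, take $\xi=0$ and $a=t(D-ED)$, with $t=\min\{\sqrt{p/v},\,p/(4K)\}$. The first claim ensures that $|a|\le1/2$. We obtain $tv\le K$, and hence $pv\le4K^2$. Since $|ED|\le K$, the second claim follows. ∎

### 4.2. A statistically valid lower bound

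We construct a random affine function $A$ whose minimum over $X$ is, with constant probability, at most $-e(z)$. An average of sampled cuts is not accurate enough for this purpose, because a small error in its slope becomes a large error far from $z$. We remove that error using the amounts by which the scenario costs exceed their cuts. These amounts are nonnegative, so a small multiple of their sample average is usually below their expectation, however the cuts are chosen.

Fix $z\in X$, $r>0$, positive integers $n$ and $J$, and a finite list $\mathcal Y\subset U(z,r)$. A *draw* is a pair $(\omega,y)$, where $\omega$ has distribution $P$ and $y$ is independent and uniform on $\mathcal Y$. Define

$$
b(u)=\ell_{y,\omega}(u)-F(z,\omega),\qquad m(u)=F(u,\omega)-\ell_{y,\omega}(u),
$$

and let $\beta(u)$ and $\mu(u)$ be their expectations. Then $\beta$ is affine, $\beta(z)\le0$, and

$$
\beta(u)+\mu(u)=f(u)-f(z),\qquad|b(u)|\le2r+\|u-z\|,\qquad0\le m(u)\le2\|u-y\| . \tag{8}
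$$

Fix linear functionals $\nu_1,\dots,\nu_d$ with $\|v\|^2\le\sum_i(\nu_iv)^2\le d\|v\|^2$. They exist by John's theorem. For the maximum norm, they are the coordinates.

**Construction of $A$.**

**a.** Take $n$ draws and independent random signs $\sigma_0,\dots,\sigma_d$. Set

$$
A_0(u)=\frac1n\sum_{t=1}^nb_t(u)+\xi(u),\qquad\xi(u)=\frac6n\Big[\sigma_0r+\sum_{i=1}^d\sigma_i\nu_i(u-z)\Big].
$$

**b.** For $j=1,\dots,J$, put $\lambda_j=2^{1-j}$ and run the basic method on $n$ new draws, with

$$
U=U(z,2^jr),\qquad s=2^{j+2}r,\qquad a_t=\ell_{x_t,\omega_t}-\ell_{y_t,\omega_t},
$$
$$
G=G_j=\frac{12}{\lambda_j}\big[(1-\lambda_j)A_{j-1}+\lambda_jA_0\big].
$$

With the weights of Lemma 1, set

$$
C_j=\frac1n\sum_t\theta_ta_t,\qquad A_j=\frac{\lambda_j}{12}(G_j+C_j).
$$

**c.** Return $A=A_J$.

Each draw requires two subproblems. In part b, $a_t$ is the difference of two linearization errors, each lying in $[0,s]$ on $U$. Thus $|a_t|\le s$, as required.

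We record two facts for later use. Each $A_j$ with $j\ge1$ is a deterministic convex combination of the functions $A_0+C_i/12$. Also, $a_t\le m_t$ on $X$ and $0\le\theta_t\le2$, so

$$
C_j(u)\le\frac2n\sum_tm_t(u)\qquad\text{for all }u\in X. \tag{9}
$$

**LEMMA 9.** *For every $P\in\mathcal P$ and every choice of $z,r,n,J,\mathcal Y$ as above,*

$$
\Pr\{\min_XA\le-e(z)\}\ge1/20 .
$$

PROOF. Let $x^*$ be optimal. We apply the fourth moment method (Berger [1997]) to $Y=A_0(x^*)-\beta(x^*)$.

Write $Y=Y_1+Y_2$, where $Y_2=\xi(x^*)$. The two terms are independent and centered. Denote their variances by $v_1$ and $v_2$. By (8), $Y_1$ is a sum of independent centered terms, each bounded by $h=4(r+\|x^*-z\|)/n$. On the other hand,

$$
v_2\ge36(r^2+\|x^*-z\|^2)/n^2\ge h^2 .
$$

Thus $EY_1^4\le3v_1^2+v_1v_2$. Since $EY_2^4\le3v_2^2$, we obtain $EY^4\le4(EY^2)^2$.

Hölder's inequality gives $E|Y|\ge\frac12\sqrt{EY^2}$. Since $Y$ is centered, $\frac12E|Y|=EY^-\le\sqrt{EY^2\,\Pr\{Y<0\}}$. Hence $\Pr\{Y<0\}\ge1/16$.

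By (9), $A(x^*)-A_0(x^*)$ is bounded above by a nonnegative variable with expectation $\mu(x^*)/6$. This variable depends only on the draws of part b, so it is independent of $Y$. By Markov's inequality, it is at most $\mu(x^*)$ with probability at least $5/6$.

With probability at least $5/96>1/20$, both events occur. In that case $A(x^*)\le\beta(x^*)+\mu(x^*)=-e(z)$. ∎

Consequently, the largest of $M$ independent copies of $-\min_XA$ is an upper confidence bound on the gap of any given point $z$, at level $1-(19/20)^M$.

### 4.3. The stopping rule

Put $\kappa=10^{-4}$ and $J=\lceil\log_2(2B/(\kappa\varepsilon))\rceil$. For $k=1,2,\dots$, perform the following round with new observations.

**Step 0.** Set

$$
p=2^{-k},\qquad r=96\varepsilon/p,\qquad M=\lceil20\log(2k^2/\delta)\rceil,\qquad\delta'=1/(28MJ).
$$

Let $n$ be the least positive integer such that

$$
n\ge\frac{200J\Lambda}{\kappa^2p},\qquad\text{where }\Lambda=d\log(n+1)+\log(1/\delta').
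$$

**Step 1.** Run BSD with stage length $n$, tolerance $\kappa\varepsilon$ and failure probability $J\delta'$. Call its output $z$.

**Step 2.** Run the incumbent form of the basic method for $n$ steps on $U(z,r)$, with $s=r/\kappa$. Let $\mathcal Y$ be the list of its iterates.

**Step 3.** Construct $M$ independent copies of $A$. If every copy satisfies $\min_XA\ge-\varepsilon$, stop and return $z$.

The parameter $p$ is a guess at $1/N_\varepsilon$. A wrong guess cannot affect validity. The next lemma shows that every sufficiently small guess is likely to succeed.

**LEMMA 10.** *If $2pN_\varepsilon(P)<1$, the round ends in termination with probability at least $3/4$.*

PROOF. See the appendix.

**THEOREM 11.** *Assume A1–A3, $0<\varepsilon<B/8$ and $0<\delta\le1/8$. The rule is valid and solves two subproblems per observation. There is an absolute constant $C$ such that, for every $P\in\mathcal P$,*

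$$
E_P\tau\le C\,d\,\mathcal L^4\,N_\varepsilon(P)\log(1/\delta),\qquad\mathcal L=\log\big(dB\varepsilon^{-1}\log(1/\delta)\big).
$$

*In particular, on every instance, its expected number of subproblems is $O(d\mathcal L^4)$ times the expected number of observations of any valid rule.*

PROOF. Condition on $z$ and $\mathcal Y$ in round $k$. If $e(z)>\varepsilon$, Lemma 9 shows that the round terminates with probability at most $(19/20)^M\le\delta/(2k^2)$. Summing over $k$ proves validity.

Round $k$ uses at most $4MJn$ observations. Here

$$
J=O(\mathcal L),\qquad M=O(k\log(1/\delta)),\qquad n=O(2^kJd(k+\mathcal L)).
$$

Its cost is therefore $O(2^kd(k+\mathcal L)^4\log(1/\delta))$.

Let $k_0\ge1$ be the least integer with $2^{k_0}>2N_\varepsilon$. By Theorem 7, $2^{k_0}\le4N_\varepsilon$ and $k_0=O(\mathcal L)$. By Lemma 10, round $k_0+i$ is reached with probability at most $4^{-i}$. Summing the expected costs proves the bound. The last statement follows from Theorem 7. ∎

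For instance, the rule stops after $\tilde O(d/(\nu\varepsilon))$ expected subproblems under the quadratic growth condition of §4.1, and after $\tilde O(d/\nu^2)$ under the linear one. It is not told that either condition holds, and it remains valid when both fail.

## 5. The dependence on dimension

A standard argument of Assouad type shows that the factor $d$ is not caused by limiting the number of subproblems.

**THEOREM 12.** *Let $X=[-1,1]^d$ with the maximum norm, and let $N\ge d$. For every procedure that sees $N$ entire scenarios, there is an instance of $(P)$ in $\mathcal P$ on which its gap is at least $\frac1{16}\sqrt{d/N}$ with probability greater than $1/5$.*

PROOF. Index the components of $\omega$ by pairs $(i,\sigma)$, with $1\le i\le d$ and $\sigma=\pm1$. Let

$$
F(x,\omega)=\min\{y\ge0:\ y\ge\omega_{i,\sigma}-\sigma x_i\text{ for all }(i,\sigma)\}.
$$

If $\omega$ is twice the unit vector indexed by $(i,\sigma)$, then $F=2-\sigma x_i$ on $X$. For $\vartheta\in\{-1,1\}^d$, give this scenario probability $(1+t\sigma\vartheta_i)/(2d)$, where $t=\frac14\sqrt{d/N}$. Then

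$$
e(x)=\frac td\sum_i(1-\vartheta_ix_i)\in[0,2t].
$$

Changing one sign of $\vartheta$ changes the distribution by at most $3t^2/d$ in divergence. The corresponding sample distributions are thus within $1/3$ in total variation.

For uniformly random $\vartheta$, the output $\tilde x$ therefore satisfies $E\vartheta_i\tilde x_i\le1/3$ for each $i$. Hence $Ee(\tilde x)\ge2t/3$ and $\Pr\{e(\tilde x)\ge t/4\}\ge5/24$. The same probability bound holds for some fixed $\vartheta$. ∎

This applies to each of our three results, at a fixed confidence level.

- By Corollary 5, backward error $(\rho,\eta)$ with $\rho\le1$ implies $e\le\eta+4\sqrt\rho$ on this set $X$. For small $\eta$, no procedure can improve the order $d/N$ in Theorem 4.
- For the gap, $\mathcal R_{n_0}\le B/\sqrt{n_0}$. To see this, choose between the solutions under $P$ and $Q$ by their sample average costs. Thus $n_0$ in Theorem 6 cannot exceed the order $N/d$.
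- Let $\varepsilon\le1/32$, and truncate a valid rule after $N=\lfloor d/(512\varepsilon^2)\rfloor$ observations. On some instance, $\Pr\{\tau>N\}\ge\frac15-\frac18$. Since $N_\varepsilon\le32/\varepsilon^2$, this instance has $E\tau=\Omega(dN_\varepsilon)$.

## 6. Conclusions

For Lipschitz convex programs, two subproblems per observation suffice both to solve and to certify. On every instance, the cost is within a factor $\tilde O(d)$ of a statistical lower bound that places no limit on computation. The user supplies the feasible set, a Lipschitz bound and tolerances. No variance, growth constant or step length is required.

The results have limits. They use convexity of $X$, so they do not cover integer first-stage decisions. They also use bounded slopes. The factor $d$ is necessary for a uniform comparison with our benchmarks, but not on each instance, and dimension-free methods can be better on particular high-dimensional problems. The lower bounds of §3.3 and §4.1 allow a rare additional scenario, so a method that exploits a known recourse matrix may beat them. Finally, we have not optimized the constants or the logarithms, and we make no claim about computational performance.

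## Appendix

We prove Lemma 10. Fix a round with $2pN_\varepsilon<1$. The choice of $n$ gives

$$
\frac{r\Lambda}n\le\frac{\kappa^2\varepsilon}{2J},\qquad\frac{192J\Lambda}n\le\kappa^2p. \tag{A.1}
$$

Every use of Lemma 2 below is at level $\Lambda$. A family of at most $(n+1)^d$ such uses fails with probability at most $\delta'$. We need two families in Step 2, and $2+2J$ families for each copy of $A$. Step 1 fails with probability at most $J\delta'$. The total failure probability is at most $7MJ\delta'=1/4$. We assume that no failure occurs, and show that every copy of $A$ passes the test.

By Theorem 4 and (A.1), $z$ has backward error $(\kappa^2p,\kappa\varepsilon)$. Corollary 5 and Lemma 8 give $e(z)\le\kappa\varepsilon+3\kappa(e(z)+4\varepsilon)$, and hence $e(z)\le14\kappa\varepsilon$.

Put $\psi(u)=f(u)-f(z)+6\varepsilon$. Then $\psi\ge5\varepsilon$ and $\psi(u)\ge e(u)+e(z)+4\varepsilon$. By Lemma 8,

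$$
p\|u-z\|\le\psi(u),\qquad pED_u^2\le5\psi(u)^2\qquad\text{for all }u\in X. \tag{A.2}
$$

In particular, the set $X_0=\{u\in X:\psi(u)\le12\varepsilon\}$ lies in $U(z,r/8)$. A maximal $\kappa\varepsilon$-separated subset of $X_0$ is a $\kappa\varepsilon$-net. By a volume comparison, it has at most $(1+24/(\kappa p))^d\le(n+1)^d$ points. We fix this net before Step 2.

**LEMMA A1.** *On $X_0$, we have $\beta\ge-\varepsilon/24$ and $|A_0-\beta|\le\varepsilon/24$.*

PROOF. Let $u\in X_0$ and $w(u)=Eb(u)^2$. We have $b(u)=D_u-m(u)$, where $0\le m(u)\le4r$ and $\mu(u)\le6\varepsilon-\beta(u)$. By (A.2),

$$
w(u)\le2ED_u^2+8r\mu(u)\le r\big(63\varepsilon-8\beta(u)\big). \tag{A.3}
$$

Consider the run in Step 2. Here $s=r/\kappa$, so $s\Lambda/n\le\kappa\varepsilon$. We have $a_t(x_t)=D_{x_t}(\omega_t)$, and $\varphi(y)^2\le2y^2$ for $|y|\le s/4$. Lemma 2, applied to $-\varphi(a_t(x_t))$ with bound $4s$, gives

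$$
\frac1n\sum_t\varphi(a_t(x_t))\ge\frac1n\sum_t\big(f(x_t)-f(z)\big)-\frac{4s\Lambda}n\ge-e(z)-4\kappa\varepsilon .
$$

Since $\mathcal Y$ is the list of these iterates, the averages over $t$ of $E_ta_t(u)$ and $E_ta_t(u)^2$ are $\beta(u)$ and $w(u)$. Also $|\varphi(y)|\le\frac32|y|$ for $|y|\le s$. Lemma 2, with bound $2s$, gives at every net point

$$
\frac1n\sum_t\varphi(a_t(u))\le\beta(u)+\frac{2w(u)}s+2\kappa\varepsilon .
$$

Combining these two estimates with Lemma 1 yields

$$
\beta(u)+2w(u)/s\ge-e(z)-14\kappa\varepsilon\ge-28\kappa\varepsilon .
$$

By (A.3), $(1-16\kappa)\beta(u)\ge-154\kappa\varepsilon$. Thus $\beta\ge-155\kappa\varepsilon$ on the net. Since $\beta$ is 1-Lipschitz, $\beta\ge-156\kappa\varepsilon\ge-\varepsilon/24$ on $X_0$.

It now follows from (A.3) that $w\le64r\varepsilon$ on $X_0$. Apply Lemma 2, with bound $s$, to $\pm b_t(u)$ in part a of the construction. At each net point,

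$$
\Big|\frac1n\sum_tb_t(u)-\beta(u)\Big|\le\frac{w(u)}s+\frac{s\Lambda}n\le65\kappa\varepsilon .
$$

Passing from the net to $X_0$ adds at most $2\kappa\varepsilon$. Finally, $|\xi|\le12dr/n\le\kappa\varepsilon$ on $X_0$. Hence $|A_0-\beta|\le68\kappa\varepsilon\le\varepsilon/24$. ∎

The next lemma shows that a small multiple of the expected excess $\mu$ corrects $A_0$ on all of $X$, with a margin that grows with the distance from $z$.

**LEMMA A2.** *For every $u\in X$,*

$$
A_0(u)+\frac{\mu(u)}{24}\ge\frac{2\varepsilon\|u-z\|}r-\frac\varepsilon4 .
$$

PROOF. Consider the affine function

$$
\Phi=A_0-\beta/24=\tfrac{23}{24}\beta+(A_0-\beta).
$$

By Lemma A1, $\Phi\ge-\varepsilon/12\ge-\psi/48$ on $X_0$, and $\Phi(z)\le\varepsilon/24$.

If $u\in X\setminus X_0$, choose $t>1$ so that $u'=z+(u-z)/t$ satisfies $\psi(u')=12\varepsilon$. Convexity gives $6\varepsilon t\le f(u)-f(z)\le\psi(u)$. Therefore

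$$
\Phi(u)=t\Phi(u')-(t-1)\Phi(z)\ge-t\varepsilon/8\ge-\psi(u)/48 .
$$

By (8), $A_0+\mu/24=\Phi+(\psi-6\varepsilon)/24$, which is at least $\psi/48-\varepsilon/4$ throughout $X$. The claim follows from (A.2) and $p=96\varepsilon/r$. ∎

PROOF OF LEMMA 10. We first bound the values $A_j(z)$. We have $0\le m_t(z)\le2r$ and $\mu(z)=-\beta(z)\le\varepsilon/24$. In each run of part b, Lemma 2 gives

$$
\frac1n\sum_tm_t(z)\le2\mu(z)+\frac{2r\Lambda}n .
$$

Together with (9), (A.1) and $A_0(z)\le\varepsilon/24$, this shows that $A_j(z)\le\varepsilon$ for every $j$.

Put $\varepsilon_j=\varepsilon/4+j\varepsilon/(2J)$. We prove by induction that

$$
A_j\ge-\varepsilon_j\quad\text{on }U(z,2^jr),\qquad j=1,\dots,J. \tag{A.4}
$$

Suppose that $j\ge2$ and that (A.4) holds for $j-1$. The function $A_{j-1}$ is affine, and $0\le A_{j-1}(z)+\varepsilon_{j-1}\le2\varepsilon$. Extrapolating along rays from $z$ gives

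$$
A_{j-1}(u)\ge-\varepsilon_{j-1}-\lambda_j\,\frac{2\varepsilon\|u-z\|}r\qquad\text{for all }u\in X .
$$

The margin in Lemma A2 absorbs the last term. Hence, on all of $X$,

$$
\frac{\lambda_j}{12}\Big(G_j+\frac\mu2\Big)=(1-\lambda_j)A_{j-1}+\lambda_j\Big(A_0+\frac\mu{24}\Big)\ge-\varepsilon_{j-1}. \tag{A.5}
$$

For $j=1$ we have $\lambda_1=1$, and (A.5) follows directly from Lemma A2.

In run $j$, we have $a_t(x_t)=m_t(x_t)\in[0,s]$ and $E_tm_t(x_t)=\mu(x_t)$. Lemma 2, applied to $-m_t(x_t)$ with bound $2s$, gives

$$
\sum_t\varphi(a_t(x_t))\ge\sum_tm_t(x_t)\ge\frac12\sum_t\mu(x_t)-2s\Lambda .
$$

By Lemma 1, every $u\in U(z,2^jr)$ satisfies

$$
G_j(u)+C_j(u)\ge\frac1n\sum_t\Big[G_j(x_t)+\frac{\mu(x_t)}2\Big]-\frac{10s\Lambda}n .
$$

Multiply by $\lambda_j/12$, and note that $\lambda_js=8r$. By (A.5) and (A.1),

$$
A_j(u)\ge-\varepsilon_{j-1}-\frac{7r\Lambda}n\ge-\varepsilon_j .
$$

This proves (A.4). Since $2^Jr\ge B$, we conclude that $\min_XA\ge-3\varepsilon/4$ for every copy of $A$, and the round terminates. ∎
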